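\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cb}{{\bar c}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Anticipation Identifies the Marginal Long-Run Effect of Moving a Cutoff in a Diffusion Model of Distorted Running Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the total effect of moving a permanent eligibility cutoff when forward-looking units distort the running variable. Each unit controls the drift of a mean-reverting diffusion. Its payoff is an unknown, time-invariant function of the level and the drift. Its mean outcome depends on the level and on treatment, up to an additive time effect. Within uniform smoothness bounds, payoffs, discount rates and outcome functions have an arbitrary joint distribution. The data are a continuously recorded panel, of arbitrarily short span, around the start of one policy that was announced in advance. We show that these data identify the marginal total effect of raising the cutoff at every horizon, including the long run. No control group, second cutoff or translation invariance is needed. If responses to incentives have $k\ge2$ bounded derivatives, the effect of an increase $\Delta$ is identified up to order $\Delta^k$, which is sharp for the long run. It is point identified for every increase if responses are analytic, or separable with full range. If the policy instead comes as a surprise, the data can be consistent with any value of the marginal long-run effect. We also give an estimator of the marginal effect that is uniformly consistent as the number of units and the sampling frequency grow.
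\end{abstract}

\section{Introduction}

A regression discontinuity design (RDD) measures the effect of treatment on units at a cutoff, and it remains valid when units have imprecise influence over the running variable \citep{lee}. A policy maker usually wants to know something else: what would happen if the cutoff were moved? Towns facing a population threshold and firms facing a size threshold adjust their growth to the rule, so a new cutoff changes both who is treated and where units end up. \citet{liao} calls the combined result the \emph{total policy effect}. That paper proposes to recover it from one observed cutoff, using a panel that covers the introduction of the policy.

Three difficulties remain. First, the proposal assumes that the transition law of the running variable moves one for one with the cutoff. This is a strong restriction for a permanent policy. Iterating such a law shifts its stationary distribution with the cutoff, so the long-run share of treated units could never change. Second, the running variable is assumed to be undistorted before the policy starts, although many policies are announced in advance. Third, the regression of treated outcomes on the running variable is carried over to the new cutoff. This restricts selection, because a new cutoff brings different units to each level.

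We study a model in which all three difficulties arise. Each unit steers its running variable, a diffusion, to maximize its discounted payoff. The payoff from a level and the cost of changing it are nonparametric and specific to the unit. They can be correlated in any way with its initial position, its discount rate and its gain from treatment. Our main restriction is that payoffs do not change over time.

The second difficulty turns out to solve the first. As the start date $\ell$ approaches, the incentive to move changes at every level of the running variable while the cost of moving stays the same. The size of this change can be calculated without knowing the payoff. Let $v(t,r)$ be the unit's value at date $t<\ell$ and level $r$, measured in units of its flow benefit from treatment. If $\rho$ is its discount rate and $c$ is the cutoff, then
\[
\partial_t v(t,r)=e^{-\rho(\ell-t)}\Pr(R_\ell\ge c\mid R_t=r).
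\]
The probability on the right depends only on the unit's own law of motion. Anticipation therefore traces out a piece of the unit's response to incentives at every level. It also reveals the discount rate whenever that rate is needed.

The third difficulty is that a short panel does not reveal any one unit's law of motion. Theorem \ref{thm:mix} shows that it does reveal the \emph{distribution} of these laws. The density of a sample path is a Laplace transform of that distribution, and rapidly oscillating paths supply enough arguments to invert it. The same argument recovers mean outcome functions conditional on the law of motion.

Theorem \ref{thm:main} combines the two steps. Under smoothness and mean reversion conditions, a continuous record around one announced policy identifies the marginal total effect of raising the cutoff at every horizon. With $k$ bounded derivatives, it identifies the effect of an increase $\Delta$ up to $O(\Delta^k)$. If responses are analytic, or separable with full range, it identifies the effect of every increase and of abolishing the policy. Theorem \ref{thm:sharp} shows that the order $\Delta^k$ cannot be improved for the long run. It also shows that the announcement is essential in the general model. After a surprise, the marginal long-run effect can be any real number, even with identical units, an infinite panel and a control group.

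These results have a price. Our assumptions are not nested with those of \citet{liao}: we require optimization and frequent measurement of the running variable, and we exclude aggregate shocks to its drift. Section \ref{sec:est} covers discrete measurement and proves uniform consistency. We do not obtain a convergence rate, and we expect it to be slow when heterogeneity is unrestricted.

\paragraph{Literature}
\citet{dong} and \citet{angrist} extrapolate RDD effects while holding the running variable fixed. \citet{ghosh} identify a marginal threshold effect when past treatment moves the running variable, but units there do not re-optimize when the threshold changes. \citet{imai} identify incentive effects from two randomized thresholds under rank restrictions. \citet{bong} and \citet{vo} study policy learning and evaluation with one-shot strategic responses. We use one threshold, allow dynamic responses, and impose no rank condition or parametric cost.

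We also draw on work on dynamic choice. Standard identification results take the distribution of payoff shocks as known, which fixes the response to incentives \citep{magnac,kss}. Here that response is unknown and varies with the unit and the state. The idea that future incentives supply identifying variation is established. It is used for discount factors by \citet{bajari} and \citet{abbring}, for treatment effects by \citet{malani}, and for policy rules in linear models by \citet{mckay}. Our contribution is to show that one announcement suffices for a nonparametric counterfactual in the location of the cutoff.

Finally, mixtures of Markov processes have been studied with finitely many types \citep{kasahara}, a scalar latent state \citep{hu}, finite-dimensional random effects \citep{delattre}, and infinitely long paths \citep{diaconis}. Theorem \ref{thm:mix} allows infinite-dimensional types and a fixed span. Its proof borrows the potential of a diffusion from the theory of reciprocal processes \citep{clark} and relaxed paths from control theory \citep{young}.

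\section{Econometric Framework}\label{sec:model}

Time is continuous, and we suppress the unit index. Fix dates $0<t_0<\ell<T$, which may be arbitrarily close together. Treatment is $D_t=\1\{t\ge\ell,\ R_t\ge c\}$, where $R_t$ is the running variable. The econometrician observes the path $(R_t)_{0\le t\le T}$ and two outcomes, $Y_{t_0}$ and $Y_T$. Throughout, $M\ge1$ is a constant that need not be known for identification.

\begin{assumption}[Time-invariant optimization]\label{a:opt}
At date $0$ the unit knows $(c,\ell)$ and regards the policy as permanent. It chooses an adapted drift $a_t\in[-M,M]$ to maximize
\begin{equation}
E\int_0^\infty e^{-\rho t}\,[\,U(R_t,a_t)+bD_t\,]\,dt,
\qquad dR_t=a_t\,dt+\sigma\,dB_t,
\end{equation}
where $B$ is a Brownian motion and $b\neq0$. For each $(r,p)$, the function $a\mapsto U(r,a)+bpa$ has a unique maximizer $A(r,p)$ and a finite maximum $bH(r,p)$.
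\end{assumption}

The unit may like or dislike treatment, and $U=-\infty$ marks infeasible drifts. We call $A$ the \emph{response function}. It is the drift chosen at level $r$ when the marginal value of the running variable is $bp$. By the envelope theorem,
\[
H(r,p)=h(r)+\int_0^pA(r,\zeta)\,d\zeta,\qquad h(r):=H(r,0).
\]
The response is nondecreasing in $p$ if $b>0$ and nonincreasing if $b<0$. Conversely, every continuous pair $(h,A)$ with this monotonicity and $|A|\le M$ arises from $U(r,a)=\inf_p b\{H(r,p)-pa\}$. We therefore treat $(h,A)$ as the primitives. A unit that cannot influence its running variable has $A$ constant in $p$.

\begin{assumption}[Outcomes]\label{a:out}
Under the observed and the counterfactual policies, the mean of $Y_t$ given the unit's characteristics and its path is $\lambda_t+m^{D_t}(R_t)$. The time effects $\lambda_t$ and the functions $m^0,m^1$ are specific to the unit and do not depend on the policy. The Brownian motion is independent of the unit's characteristics, including $R_0$.
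\end{assumption}

We normalize $\lambda_T=0$ and write $\lambda=\lambda_{t_0}$. Later time effects cancel from all policy effects. The unit's \emph{type} is
\[
\theta=(R_0,\sigma,\rho,h,A,\lambda,m^0,m^1).
\]

Under a permanent cutoff $\cb\in[c,\infty]$, where $\cb=\infty$ means no policy, the value is $bv^{\cb}$ and solves
\begin{equation}\label{eq:stat}
\rho v^{\cb}=\1\{r\ge\cb\}+H(r,v^{\cb}_r)+\tfrac{\sigma^2}{2}v^{\cb}_{rr}.
\end{equation}
Write $p^{\cb}=v^{\cb}_r$ for the incentive and $\mu^{\cb}(r)=A(r,p^{\cb}(r))$ for the drift. Under the announced policy the value is $bv(t,r)$, where $v=v^c$ for $t\ge\ell$ and
\begin{equation}\label{eq:ant}
\rho v=v_t+H(r,v_r)+\tfrac{\sigma^2}{2}v_{rr}\qquad\text{for }t<\ell.
\end{equation}
The observed path has drift $\mu(t,r)=A(r,v_r(t,r))$. Lemma \ref{lem:exist} verifies these statements under parts (i) and (ii) of the next assumption.

\begin{assumption}[Regularity]\label{a:reg}
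For some integer $k\ge2$, every type satisfies the following.
\begin{enumerate}
\item[(i)] $\sigma,\rho\in[1/M,M]$ and $|R_0|,|\lambda|\le M$. The functions $m^0,m^1$ are bounded by $M$ and $M$-Lipschitz.
\item[(ii)] The functions $h$ and $A$ and their partial derivatives up to order $k-1$ are bounded by $M$ and $M$-Lipschitz.
\item[(iii)] $\operatorname{sign}(r)\,\mu^{\cb}(r)\le-1/M$ for all $|r|\ge M$ and all $\cb\in[c,\infty]$.
\end{enumerate}
\end{assumption}

Part (iii) is mean reversion from extreme levels. Let $\Theta$ be the set of types that satisfy these assumptions. A \emph{population} is any probability distribution $\Pi$ on $\Theta$. Two populations are \emph{observationally equivalent} if they imply the same law of the observed path and the same means of $Y_{t_0}$ and $Y_T$ given that path.

We consider a reform at date $T$ that unexpectedly and permanently moves the cutoff to $\cb\ge c$. The counterfactual running variable $R^{\cb}$ starts from $R_T$, has drift $\mu^{\cb}$, and is driven by the same $B$. Define
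\[
g^{\cb}(r)=m^0(r)\1\{r<\cb\}+m^1(r)\1\{r\ge\cb\},\qquad W_s(\cb)=E[g^{\cb}(R^{\cb}_{T+s})].
\]
For the horizon $s=\infty$, we draw $R^{\cb}_{T+s}$ from the type's stationary distribution. The total effect of the reform and the marginal policy effect are
\[
TE_s(\cb)=W_s(\cb)-W_s(c),\qquad MPE_s=\lim_{\Delta\downarrow0}TE_s(c+\Delta)/\Delta .
\]
For finite $s$ and $\cb$, the counterpart of the parameter in \citet{liao} is
\[
ATT_s(\cb)=E\big[m^1(R^{\cb}_{T+s})-m^0(R^{\infty}_{T+s})\,\big|\,R^{\cb}_{T+s}\ge\cb\big].
\]

\subsection{Identification Strategy}

We first recover the distribution of individual laws of motion. We then show that a law of motion reveals the response function near the status quo. Last, we solve for behavior under the new cutoff and average over units.

\paragraph{Identifying the distribution of individual dynamics}
Let $\xi=(R_0,\sigma,\mu)$, where $\mu$ is the unit's entire drift function on $[0,T]\times\R$.

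\begin{thm}\label{thm:mix}
Under Assumptions \ref{a:opt}--\ref{a:reg}, the distribution of $\xi$ is identified. So are $E[m^0(r)\mid\xi]$ for every $r$ and $E[m^1(r)\mid\xi]$ for every $r\ge c$.
\end{thm}

The theorem needs no rank or completeness condition. It also needs no control group. Every type can be on either side of the cutoff at date $T$, so the untreated side reveals the mean time effect given $\xi$.

\paragraph{Identifying the response to incentives}
Center the response function at the status quo incentive by setting
\[
S(r,\zeta)=A(r,p^c(r)+\zeta),\qquad \gamma(r)=S_\zeta(r,0).
\]
Also define $\pi(t,r)=\Pr(R_\ell\ge c\mid R_t=r,\theta)$. This probability depends on the type only through $(\sigma,\mu)$.

\begin{lem}\label{lem:time}
For every type and every $t<\ell$, we have $v_t(t,r)=e^{-\rho(\ell-t)}\pi(t,r)$. The derivative $\pi_r$ is continuous and strictly positive. For $r\ne c$, it tends to zero as $t\uparrow\ell$. Moreover, $v_r=p^c-z$ and
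\begin{equation}\label{eq:trace}
\mu(t,r)=S(r,-z(t,r)),\qquad\text{where}\quad z(t,r)=\int_t^\ell e^{-\rho(\ell-u)}\pi_r(u,r)\,du .
\end{equation}
\end{lem}

The function $z$ is the shortfall of the current incentive from its eventual level. Given $\rho$, a plot of $\mu(t,r)$ against $-z(t,r)$ draws the response function at level $r$. Differentiating \eqref{eq:trace} gives
\begin{equation}\label{eq:gamma}
\gamma(r)=\lim_{t\uparrow\ell}\frac{\mu_t(t,r)}{\pi_r(t,r)} .
\end{equation}
The next lemma removes the need to know $\rho$. For a responsive unit, a wrong discount rate would draw a curve that is not smooth at its endpoint.

\begin{lem}\label{lem:rho}
Suppose two types $\theta,\tilde\theta\in\Theta$ have the same $(\sigma,\mu)$.
\begin{enumerate}
\item[(A)] If $\rho=\tilde\rho$, then for every $r$ we have $S(r,\cdot)=\tilde S(r,\cdot)$ on $[-z(0,r),0]$, an interval of positive length.
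\item[(B)] If $\rho\neq\tilde\rho$, then $\partial_\zeta^jS(r,0)=\partial_\zeta^j\tilde S(r,0)=0$ for all $r$ and $1\le j\le k-1$. If both response functions are real analytic in $p$, then both are constant in $p$.
\end{enumerate}
\end{lem}

\subsubsection*{Identifying the counterfactual total effect}

Subtracting two copies of \eqref{eq:stat} shows that $y=v^{\cb}-v^c$ satisfies
\begin{equation}\label{eq:cf}
\rho y=-\1\{c\le r<\cb\}+\int_0^{y'}S(r,\zeta)\,d\zeta+\tfrac{\sigma^2}{2}y'',
\qquad \mu^{\cb}(r)=S(r,y'(r)).
\end{equation}
The unknown payoff enters only through $S$. A small reform uses $S$ only near $\zeta=0$. For large reforms we use either of two additional restrictions.
\begin{itemize}
\item[(An)] \emph{Analytic response.} For each $r$, the function $A(r,\cdot)$ is real analytic on $\R$.
\item[(Sep)] \emph{Separable response with full range.} $A(r,p)=\alpha(p-e(r))$, where $e:\R\to\R$ is continuous and onto, and $\alpha$ is constant or has a nowhere vanishing derivative.
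\end{itemize}
Condition (Sep) says that the marginal cost of drift is the sum of a function of the drift and a function of the level. Both functions are unknown and specific to the unit.

\begin{thm}\label{thm:main}
Let Assumptions \ref{a:opt}--\ref{a:reg} hold, and let $s\in(0,\infty]$.
\begin{enumerate}
\item[(a)] $MPE_s$ exists and is identified.
\item[(b)] For $0\le\Delta\le1$, the values of $TE_s(c+\Delta)$ in two observationally equivalent populations differ by at most $K\Delta^k$. The constant $K$ depends only on $M,k,\ell,T$ and $s$.
\item[(c)] Suppose it is known that all types satisfy (An), or it is known that all types satisfy (Sep). Then $TE_s(\cb)$ is identified for every $\cb\in[c,\infty]$. So is $ATT_s(\cb)$ when $s$ and $\cb$ are finite.
\end{enumerate}
\end{thm}

The marginal effect has an explicit form. For a given type, let $f_s$ be the density of $R_{T+s}$ under the status quo. Let $G$ be the bounded Lipschitz solution of
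\begin{equation}\label{eq:green}
\rho G-\mu^cG'-\tfrac{\sigma^2}{2}G''=\delta_c ,
\end{equation}
where $\delta_c$ is the unit mass at $c$. Thus $G(r)$ is the discounted occupation density at the cutoff, starting from $r$. Put
\[
\dot\mu(r)=-\gamma(r)G'(r),\qquad \Gamma(r)=\Cov_{f_\infty}\big(g^c(R),\1\{R>r\}\big).
\]

\begin{prop}\label{prop:formula}
Under Assumptions \ref{a:opt}--\ref{a:reg},
\begin{equation}\label{eq:mpe}
MPE_s=-E\big[f_s(c)\{m^1(c)-m^0(c)\}\big]+E[I_s],
\end{equation}
where
\[
I_s=\frac1\sigma E\Big[g^c(R_{T+s})\int_T^{T+s}\dot\mu(R_t)\,dB_t\,\Big|\,\theta\Big]\quad(s<\infty),
\qquad I_\infty=\frac{2}{\sigma^2}\int\dot\mu(r)\Gamma(r)\,dr .
\]
For $0\le\Delta\le1$, we have $|TE_s(c+\Delta)-\Delta\,MPE_s|\le K\Delta^{3/2}$ uniformly over populations.
\end{prop}

The first term in \eqref{eq:mpe} is minus the density at the cutoff times the usual RDD effect at that horizon. The second is the effect of the change in distortion. We have $G'>0$ below the cutoff and $G'<0$ above it. A unit that likes treatment therefore reacts to a higher cutoff by pushing less when it is below and more when it is above.

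The model is also testable. By \eqref{eq:stat}, the slope of $\mu^c$ jumps at $c$ by $-2\gamma(c)/\sigma^2$. This value of $\gamma(c)$ must agree with \eqref{eq:gamma} for almost every $\xi$.

\subsection{Limits of Identification}

\begin{thm}\label{thm:sharp}
Fix $k\ge2$.
\begin{enumerate}
\item[(a)] Suppose the policy comes as a surprise, so that the drift is $\mu^\infty$ before $\ell$ and $\mu^c$ afterwards. There is a type $\theta_0$ with the following property. For every $x\in\R$, there is a type satisfying Assumption \ref{a:reg} for some $M$ that has $MPE_\infty=x$ and the same $(R_0,\sigma,\rho,\mu^\infty,\mu^c,\lambda,m^0,m^1)$ as $\theta_0$.
\item[(b)] For the announced policy, there are $M$ and $\kappa>0$ such that, for every sufficiently small $\Delta>0$, two observationally equivalent populations have values of $TE_\infty(c+\Delta)$ that differ by at least $\kappa\Delta^k$.
\end{enumerate}
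\end{thm}

The types in part (a) behave identically both with and without the policy. Neither a longer panel nor a never-treated group can separate them. A surprise reveals two points on the response function at each level, whereas the marginal effect depends on the slope at one of those points.

\section{Estimation and Asymptotic Properties}\label{sec:est}

Suppose we observe $n$ independent units drawn from $\Pi$. The running variable is recorded on a finite set of dates $\mathcal T_n$ that contains $0$, $t_0$ and $T$.

\begin{assumption}[Sampling]\label{a:samp}
The sets $\mathcal T_n$ are nested, and their union is dense in $[0,T]$. Outcomes are bounded by $2M$, and $M$ and $k$ are known.
\end{assumption}

The span $T$ is fixed, and the number of dates may grow arbitrarily slowly. We cover two kinds of target $\vartheta(\Pi)$. The first is $MPE_s$, for which we set $\Theta_0=\Theta$. The second is a parameter in Theorem \ref{thm:main}(c). For these we assume that $\Pi$ is supported on a known set $\Theta_0\subset\Theta$, closed under locally uniform convergence, whose types all satisfy (An) or all satisfy (Sep).

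\paragraph{Estimating the population}
Let $\varphi_1,\varphi_2,\dots$ enumerate the statistics
\[
w\cos\Big(\sum_{l=1}^Lu_lR_{t_l}\Big)\quad\text{and}\quad w\sin\Big(\sum_{l=1}^Lu_lR_{t_l}\Big),\qquad w\in\{1,Y_{t_0},Y_T\},
\]
with $L\ge1$, rational $u_l$, and dates in $\bigcup_n\mathcal T_n$. Let $\mathcal J_n$ index those that use only dates in $\mathcal T_n$, and let $\bar\varphi_j$ be their sample means. Choose $\widehat\Pi$ to minimize
\[
\sum_{j\in\mathcal J_n}2^{-j}\,|\bar\varphi_j-E_{\Pi'}\varphi_j|
\]
to within $1/n$, over a fixed countable weakly dense set of populations $\Pi'$ on $\Theta_0$. The estimator is $\widehat\vartheta=\vartheta(\widehat\Pi)$.

\begin{thm}\label{thm:est}
Under Assumptions \ref{a:opt}--\ref{a:reg} and \ref{a:samp}, the following hold for both kinds of target, uniformly over populations on $\Theta_0$.
\begin{enumerate}
\item[(a)] The diameter of the identified set for $\vartheta$ based on the dates $\mathcal T_n$ tends to zero.
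\item[(b)] $E|\widehat\vartheta-\vartheta(\Pi)|\to0$.
\end{enumerate}
\end{thm}

We leave open whether a fixed finite number of dates can give point identification.

\appendix
\section{Proofs}

Below, $\|\cdot\|$ is the supremum norm, and $K$ denotes constants that depend only on $M,k,\ell,T$ and $s$. Differential equations hold almost everywhere. We use It\^o's formula for functions with locally bounded weak derivatives \citep[Section 2.10]{krylov}. We also use two standard facts about diffusions with volatility $\sigma$ and measurable drift bounded by $M$.
\begin{itemize}
\item[(F1)] The law at time $t$ has a positive density bounded by $K(1+t^{-1/2})$ \citep{aronson}. By Duhamel's formula, this density is $\frac12$-H\"older with constant $K$ for $t\ge T$.
\item[(F2)] If two such diffusions have the same initial law and their drifts differ by at most $\delta$, their path laws over an interval of length $s$ differ by at most $\delta\sqrt s/\sigma$ in total variation. This follows from Girsanov's theorem and Pinsker's inequality.
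\end{itemize}
We often \emph{linearize} by writing $H(r,p)-H(r,\tilde p)=a\,(p-\tilde p)$. Here $a$ is the average of $A(r,\cdot)$ between $p$ and $\tilde p$, so $|a|\le M$.

\subsection{Useful Lemmas}

\begin{lem}[Linear equations]\label{lem:lin}
Let $a$ be measurable with $\|a\|\le M$, and write $\mathcal Ly=\rho y-ay'-\frac{\sigma^2}{2}y''$.
\begin{enumerate}
\item[(i)] If $y\in W^{2,\infty}(\R)$ and $\mathcal Ly=F$, then
\[
\|y\|+\|y'\|+\|y''\|\le K\|F\|\qquad\text{and}\qquad \|y\|+\|y'\|\le K\|F\|_{L^1}.
\]
\item[(ii)] Let $y$ be bounded and Lipschitz, with $y(c)>0$ and $\mathcal Ly=0$ on an open half-line with endpoint $c$. Then $(r-c)\,y'(r)<0$ on that half-line.
\end{enumerate}
\end{lem}

\begin{proof}
Let $X$ have drift $a$. It\^o's formula gives $y(r)=E_r\int_0^\infty e^{-\rho t}F(X_t)\,dt$. Together with (F1), this gives both bounds on $\|y\|$. Every unit interval contains a point where $|y'|\le2\|y\|$, and $|y''|\le K(|y|+|y'|+|F|)$. Gronwall's inequality on that interval gives the remaining bounds.

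For (ii), optional stopping gives $y(r)=y(c)E_re^{-\rho T_c}$, where $T_c$ is the hitting time of $c$. Hence $y$ is positive and nonincreasing in $|r-c|$. The equation then shows that $y'\exp(2\sigma^{-2}\int_c^r a)$ is strictly increasing. So $y'$ would change sign at any zero, which monotonicity excludes.
\end{proof}

\begin{lem}[Stationary laws]\label{lem:stat}
Let $a,\tilde a$ be drifts bounded by $M$ that satisfy the inequality in Assumption \ref{a:reg}(iii). Let $f,\tilde f$ be their stationary densities, and put $\delta=\|\tilde a-a\|$. For bounded $g$,
\[
\int g\,(\tilde f-f)=\frac{2}{\sigma^2}\int(\tilde a-a)(r)\Cov_f\big(g(R),\1\{R>r\}\big)\,dr+O(\|g\|\delta^2).
\]
The covariance is at most $K\|g\|e^{-|r|/K}$ in absolute value. In particular, $\|\tilde f-f\|_{L^1}\le K\delta$.
\end{lem}

\begin{proof}
We have $f\propto e^u$ with $u(r)=2\sigma^{-2}\int_0^ra$, and similarly for $\tilde f$. Both $e^u$ and $e^{\tilde u}$ are at most $Ke^{-|r|/K}$ and have integral at least $1/K$. Also $|\tilde u-u|\le K\delta|r|$. Taylor's formula gives
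\[
\int ge^{\tilde u}=\int ge^u(1+\tilde u-u)+O(\|g\|\delta^2).
\]
Dividing by the same expression for $g=1$ gives $\int g(\tilde f-f)=\Cov_f(g,\tilde u-u)+O(\|g\|\delta^2)$. Fubini's theorem and the tail bound on $f$ finish the proof.
\end{proof}

\begin{lem}[The unit's problem]\label{lem:exist}
Under Assumption \ref{a:reg}(i)--(ii), equation \eqref{eq:stat} has a unique solution in $W^{2,\infty}(\R)$, and its norm is at most $K$. Equation \eqref{eq:ant} with $v(\ell,\cdot)=v^c$ has a unique solution on $[-1,\ell]\times\R$ for which $v$ and $v_r$ are bounded and uniformly continuous. This solution is $C^{1,2}$ for $t<\ell$, and $\|v\|+\|v_r\|\le K$. The optimal drifts are $\mu^{\cb}$ and $\mu$.
\end{lem}

\begin{proof}
The constants $\pm(M+1)/\rho$ are upper and lower solutions of \eqref{eq:stat}, and $H$ grows at most linearly in $p$. So there is a solution between them on each interval $[-j,j]$. The Gronwall argument of Lemma \ref{lem:lin} bounds its first two derivatives uniformly in $j$, and a subsequence converges to a solution on $\R$.

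Since $H$ is $M$-Lipschitz in $p$, Duhamel's formula for \eqref{eq:ant} is a contraction over short time steps in the norm $\|v\|+\|v_r\|$. Iterating gives a solution with the stated bound. Heat kernel estimates make $v_r$ locally H\"older, so interior Schauder estimates give $v\in C^{1,2}$ for $t<\ell$.

In both equations, the difference of two solutions solves a linearized equation with zero data. It vanishes by It\^o's formula. Applied to $e^{-\rho t}bv(t,R_t)$, the same formula shows that any control has payoff
\[
bv(0,R_0)-E\int_0^\infty e^{-\rho t}\big[bH(R_t,v_r)-U(R_t,a_t)-bv_ra_t\big]dt .
\]
The bracket is nonnegative and vanishes exactly when $a_t=A(R_t,v_r)$. The argument for a permanent cutoff is identical.
\end{proof}

\subsection{Proofs of Identification Results}

\subsubsection*{Proof of Lemma \ref{lem:time}}

The difference $d=v^c-v$ vanishes at $t=\ell$. For $t<\ell$ it solves
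\[
\rho d=d_t+ad_r+\tfrac{\sigma^2}{2}d_{rr}+\1\{r\ge c\}
\]
with $|a|\le M$. Hence $d(t,r)=E_{t,r}\int_t^\ell e^{-\rho(u-t)}\1\{X_u\ge c\}\,du$, where $X$ has drift $a$. It follows that $d(\ell-\varepsilon,r)/\varepsilon$ lies in $[0,1]$ and tends to $\1\{r\ge c\}$ for $r\ne c$ as $\varepsilon\downarrow0$.

Because $H$ does not depend on time, $v(t-\varepsilon,r)$ also solves \eqref{eq:ant}. So $w^\varepsilon(t,r)=[v(t,r)-v(t-\varepsilon,r)]/\varepsilon$ solves
\[
\rho w^\varepsilon=w^\varepsilon_t+a^\varepsilon w^\varepsilon_r+\tfrac{\sigma^2}{2}w^\varepsilon_{rr},
\qquad w^\varepsilon(\ell,r)=d(\ell-\varepsilon,r)/\varepsilon .
\]
Here $a^\varepsilon\to\mu$ uniformly, since $v_r$ is uniformly continuous. We obtain $w^\varepsilon(t,r)=e^{-\rho(\ell-t)}E_{t,r}\,w^\varepsilon(\ell,X^\varepsilon_\ell)$, where $X^\varepsilon$ has drift $a^\varepsilon$. By (F1), (F2) and dominated convergence, $v_t=e^{-\rho(\ell-t)}\pi$.

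In particular $0\le v_t\le1$, so \eqref{eq:ant} gives $|v_{rr}|\le K$. Thus $\mu_r=A_r+A_pv_{rr}$ is bounded by $K$ and continuous for $t<\ell$. The derivative of $R_u$ with respect to its value at date $t$ is $J_u=\exp\int_t^u\mu_r(w,R_w)\,dw$. The Bismut formula \citep{elworthy} states that
\[
\pi_r(t,r)=\frac{1}{\sigma(\ell-t)}E_{t,r}\Big[\1\{R_\ell\ge c\}\int_t^\ell J_u\,dB_u\Big].
\]
This is continuous in $(t,r)$. Centering the indicator and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:pir}
|\pi_r|\le K(\ell-t)^{-1/2}\sqrt{\pi(1-\pi)} .
\end{equation}
For $r\ne c$, the bounded drift implies that $\pi(1-\pi)$ is exponentially small in $1/(\ell-t)$. Hence $\pi_r\to0$ as $t\uparrow\ell$.

The flow is increasing in its starting point, so $\pi_r\ge0$. For $t<u<\ell$ we have $\pi_r(t,r)=E_{t,r}[\pi_r(u,R_u)J_u]$. This is strictly positive, because $\pi(u,\cdot)$ rises from $0$ to $1$ and $R_u$ has a positive density.

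Finally, integrate $v_t$ from $t$ to $\ell$ and differentiate in $r$, which \eqref{eq:pir} permits. This gives $p^c-v_r=z$, and hence \eqref{eq:trace}. For later use, note that $\mu_t=A_p(r,v_r)e^{-\rho(\ell-t)}\pi_r$ is continuous for $t<\ell$, and that
\begin{equation}\label{eq:mureg}
|\mu_r|\le K,\qquad \int_\R|\mu_t(t,r)|\,dr\le M .
\end{equation}
\hfill$\square$

\begin{lem}[Compactness]\label{lem:compact}
The set $\Theta$ is compact under locally uniform convergence. The maps $\theta\mapsto\mu$ and $\theta\mapsto\mu^{\cb}$ are continuous in that topology.
\end{lem}

\begin{proof}
By the Arzel\`a--Ascoli theorem, monotonicity of $A$ and Assumption \ref{a:reg}(i)--(ii) define a compact set. Lemmas \ref{lem:exist} and \ref{lem:time} do not use part (iii). Their bounds on $v,v_t,v_r,v_{rr}$ make $(v,v_r)$ locally uniformly precompact along any convergent sequence of types. Every limit solves the limiting equation, so the uniqueness argument gives convergence. The same holds for $v^{\cb}$. The drifts are therefore continuous in the type, and part (iii) is a closed condition.
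\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:mix}}

Let $\Pi$ and $\tilde\Pi$ be observationally equivalent. The path reveals $R_0$, and its quadratic variation reveals $\sigma$. These have the same law in both populations. The conditional populations are observationally equivalent for almost every value, so we may assume that $R_0=x$ and $\sigma$ are fixed. Let $Q$ be the law of $x+\sigma B$ on $[0,T]$.

\emph{Step 1: the likelihood.} Define
\[
N(t,r)=\frac1{\sigma^2}\int_0^r\mu(t,u)\,du,\qquad q=N_t+\frac{\mu_r}{2}+\frac{\mu^2}{2\sigma^2}.
\]
The function $N$ is continuous, including at $t=\ell$, and $|N|\le K|r|$. By \eqref{eq:mureg} and Lemma \ref{lem:exist}, $|q|\le K$. The potential $q$ is continuous off the lines $t=\ell$ and $r=c$, and we set it to zero on them. By Girsanov's theorem and It\^o's formula, the $Q$-density of the path of type $\theta$ is
\begin{equation}\label{eq:lik}
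L_\theta(\omega)=\exp\Big\{N(T,\omega_T)-N(0,x)-\int_0^Tq(t,\omega_t)\,dt\Big\}.
\end{equation}

\emph{Step 2: differences of the potential determine the drift.} Fix $r_*\ne c$. Enumerate the pairs $(\mathcal I_j,r_j)$, where $\mathcal I_j\subset[0,T]$ is an interval with rational endpoints and $r_j\neq c$ is rational. Put
\[
Z_j=\int_{\mathcal I_j}[q(t,r_j)-q(t,r_*)]\,dt .
\]
Suppose two types have the same sequence $Z=(Z_j)$. By continuity, $\tilde q(t,r)-q(t,r)=\kappa(t)$ off the two lines, for some function $\kappa$. Both potentials are constant in time for $t>\ell$, so $\kappa$ equals a constant $\kappa_0$ there.

The function $\psi=e^{N(T,\cdot)}$ solves $\frac{\sigma^2}{2}\psi''=q(T,\cdot)\psi$. By Assumption \ref{a:reg}(iii), $\psi$ and $\psi'$ vanish at $\pm\infty$. The same holds for $\tilde\psi$. Thus $\psi\tilde\psi'-\tilde\psi\psi'$ vanishes at $\pm\infty$ and has derivative $2\sigma^{-2}\kappa_0\psi\tilde\psi$. This forces $\kappa_0=0$ and $\psi'/\psi=\tilde\psi'/\tilde\psi$, so $N(T,\cdot)=\tilde N(T,\cdot)$.

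By \eqref{eq:lik}, the two likelihoods now differ by a constant factor $Q$-almost everywhere. Both integrate to one, so the path laws coincide. The drifts then agree almost everywhere by (F1), and everywhere by continuity. Hence $\mu\mapsto Z$ is injective. It is also a Borel map on a compact set of drifts. By the Lusin--Souslin theorem, $\mu$ is a Borel function of $Z$.

\emph{Step 3: equality at individual paths.} Let $\phi_\theta(\omega)$ be any one of
\[
1,\qquad \lambda+m^0(\omega_{t_0}),\qquad g^c(\omega_T).
\]
Observational equivalence says that
\begin{equation}\label{eq:equal}
\int\phi_\theta(\omega)L_\theta(\omega)\,(\Pi-\tilde\Pi)(d\theta)=0
\end{equation}
for $Q$-almost every $\omega$. Let $\Omega_0$ be the set of continuous paths from $x$ that spend zero time at $c$ and do not end at $c$. By dominated convergence, the left side of \eqref{eq:equal} is continuous in the uniform norm at each point of $\Omega_0$. Every set of full $Q$-measure is dense among the paths from $x$. So \eqref{eq:equal} holds for every $\omega\in\Omega_0$.

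\emph{Step 4: rapidly oscillating paths.} Fix $J$, weights $\beta_1,\dots,\beta_J\ge0$ with sum at most one, and levels $y_0\in\R$ and $y_1\ne c$. Divide $[0,T]$ into $n$ equal cells. In each cell, let a step function spend the fraction $\beta_j$ at level $r_j$ for every $j\le J$ such that $\mathcal I_j$ contains the cell. Let it spend the remaining time at $r_*$. Alter it on a set of times of measure at most $1/n$ to obtain a piecewise linear path $\omega^n\in\Omega_0$ with $\omega^n_{t_0}=y_0$ and $\omega^n_T=y_1$.

The indicator of the times assigned to index $j$ converges weakly in $L^2[0,T]$ to $\beta_j\1_{\mathcal I_j}$. Since $q$ is bounded, for every type
\[
\int_0^Tq(t,\omega^n_t)\,dt\longrightarrow\int_0^Tq(t,r_*)\,dt+\sum_{j\le J}\beta_jZ_j .
\]
The weight $\phi_\theta=\phi_\theta(\omega^n)$ does not depend on $n$. Passing to the limit in \eqref{eq:equal} gives
\begin{equation}\label{eq:laplace}
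\int e^{-\sum_{j\le J}\beta_jZ_j}\;\phi_\theta\,C(\mu)\,(\Pi-\tilde\Pi)(d\theta)=0,
\end{equation}
where $C(\mu)=\exp\{N(T,y_1)-N(0,x)-\int_0^Tq(t,r_*)\,dt\}$. This factor is bounded and bounded away from zero.

\emph{Step 5: inversion.} The $Z_j$ are bounded, so the left side of \eqref{eq:laplace} is an entire function of $\beta$. It vanishes on a simplex with nonempty interior, and so vanishes identically. By uniqueness of Laplace transforms, the image of the signed measure $\phi_\theta C(\mu)(\Pi-\tilde\Pi)(d\theta)$ under $(Z_1,\dots,Z_J)$ is zero. This holds for every $J$, so its image under $Z$ is zero. By Step 2, so is its image under $\mu$. Dividing by $C(\mu)$, we obtain
\[
E_\Pi[\phi_\theta F(\mu)]=E_{\tilde\Pi}[\phi_\theta F(\mu)]\qquad\text{for every bounded Borel }F .
\]
The three choices of $\phi$ identify the law of $\xi$, the mean $E[\lambda+m^0(r)\mid\xi]$ for all $r$, and the mean $E[g^c(r)\mid\xi]$ for $r\ne c$. Comparing the last two at any $r<c$ gives $E[\lambda\mid\xi]$, and hence $E[m^0(r)\mid\xi]$ for all $r$. The last one gives $E[m^1(r)\mid\xi]$ for $r>c$, and the case $r=c$ follows by continuity. \hfill$\square$

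\subsubsection*{Proof of Lemma \ref{lem:rho}}

The two types share $\pi$, so \eqref{eq:trace} gives
\begin{equation}\label{eq:same}
S(r,-z(t,r))=\tilde S(r,-\tilde z(t,r)).
\end{equation}
If $\rho=\tilde\rho$, then $z=\tilde z$. This function decreases continuously from $z(0,r)>0$ to zero, which proves (A).

For (B), suppose $\rho<\tilde\rho$ and fix $r\ne c$. Regard $z$ and $\tilde z$ as functions of $u=\ell-t$. Then $z(0)=\tilde z(0)=0$ and $\tilde z'(u)=e^{-(\tilde\rho-\rho)u}z'(u)$, so $\tilde z/z\to1$ as $u\downarrow0$. Let $\varepsilon(u)=\sup_{0<w\le u}z'(w)$, which tends to zero by Lemma \ref{lem:time}. For $w\le u$ we have $w\ge z(w)/\varepsilon(u)$. Hence, for small $u$,
\[
z(u)-\tilde z(u)\ \ge\ \frac{\tilde\rho-\rho}{2}\int_0^uw\,z'(w)\,dw\ \ge\ \frac{\tilde\rho-\rho}{4\,\varepsilon(u)}\,z(u)^2 .
\]
Thus $(z-\tilde z)/z^2\to\infty$.

Suppose $S(r,\cdot)$ or $\tilde S(r,\cdot)$ has a nonzero derivative at zero of some order $j\in\{1,\dots,k-1\}$, and take the smallest such $j$. Expanding \eqref{eq:same} gives $\kappa z^j-\tilde\kappa\tilde z^j=O(z^{j+1})$ with $(\kappa,\tilde\kappa)\ne(0,0)$. Since $\tilde z/z\to1$, we have $\kappa=\tilde\kappa\neq0$. Then $z-\tilde z=O(z^2)$, a contradiction. In the analytic case the argument applies to every $j\ge1$. Continuity in $r$ extends both conclusions to $r=c$. \hfill$\square$

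\subsubsection*{Proof of Proposition \ref{prop:formula}}

It suffices to prove the expansion for one type, with a uniform remainder. To construct $G$, replace $\delta_c$ in \eqref{eq:green} by densities that concentrate at $c$, and take a limit using Lemma \ref{lem:lin}(i). That lemma also gives uniqueness. The limit is nonnegative, and $G$, $G'$ and $G''$ are bounded by $K$ off $c$. Optional stopping gives $G(r)=G(c)E_re^{-\rho T_c}$, so $G(c)>0$. By Lemma \ref{lem:lin}(ii), $(r-c)G'(r)<0$ for $r\ne c$.

Let $\cb=c+\Delta$. Linearizing \eqref{eq:cf} and applying Lemma \ref{lem:lin}(i) gives
\begin{equation}\label{eq:small}
\|y'\|\le K\Delta .
\end{equation}
Let $\mathcal L$ be the operator of that lemma with $a=\mu^c$. By \eqref{eq:cf} and \eqref{eq:small},
\[
\mathcal Ly=-\1_{[c,\cb)}+O(\Delta^2).
\]
Since $\mu^c$ is Lipschitz, the function $-\int_0^\Delta G(r-u)\,du$ satisfies the same relation. Lemma \ref{lem:lin}(i) then gives, uniformly in $r$,
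\begin{equation}\label{eq:yprime}
y'(r)=G(r-\Delta)-G(r)+O(\Delta^2).
\end{equation}
Consequently,
\begin{equation}\label{eq:dmu}
|\mu^{\cb}-\mu^c-\Delta\dot\mu|\le K\Delta^2+K\Delta\1_{[c,\cb]} .
\end{equation}
Also $g^{\cb}=g^c-(m^1-m^0)\1_{[c,\cb)}$.

For $s=\infty$, the stationary densities under the two cutoffs are Lipschitz and differ by $O(\Delta)$ uniformly. The second term of $g^{\cb}$ therefore contributes $-\Delta f_\infty(c)\{m^1(c)-m^0(c)\}+O(\Delta^2)$. By Lemma \ref{lem:stat} and \eqref{eq:dmu}, the mean of $g^c$ changes by $\Delta I_\infty+O(\Delta^2)$.

For finite $s$, let $\Lambda$ be the Girsanov density of the counterfactual path on $[T,T+s]$ relative to the status quo. The drifts differ by $O(\Delta)$, so $\|\Lambda-1\|_{L^2}\le K\Delta$. By (F1), the expected time spent in $[c,\cb]$ is $O(\Delta)$. It\^o's isometry and \eqref{eq:dmu} give
\[
\Big\|\Lambda-1-\frac\Delta\sigma\int_T^{T+s}\dot\mu(R_t)\,dB_t\Big\|_{L^2}\le K\Delta^{3/2}.
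\]
So the mean of $g^c$ changes by $\Delta I_s+O(\Delta^{3/2})$. In the second term of $g^{\cb}$, replacing $\Lambda$ by one costs $O(\Delta^{3/2})$ by the Cauchy--Schwarz inequality. By the H\"older bound in (F1), that term has mean $-\Delta f_s(c)\{m^1(c)-m^0(c)\}+O(\Delta^{3/2})$. \hfill$\square$

\subsubsection*{Proof of Theorem \ref{thm:main}}

\emph{Part (b).} Let $\theta,\tilde\theta$ have the same $\xi$, and put $\cb=c+\Delta$. We first show that
\begin{equation}\label{eq:close}
\|\mu^{\cb}-\tilde\mu^{\cb}\|\le K\Delta^k .
\end{equation}
In case (B) of Lemma \ref{lem:rho}, Taylor's formula and \eqref{eq:small} show that both drifts are within $K\Delta^k$ of $\mu^c$. In case (A), the discount rates agree, and $S$ and $\tilde S$ have the same derivatives in $\zeta$ at zero up to order $k-1$. So $|S-\tilde S|\le K|\zeta|^k$. By \eqref{eq:cf}, $y-\tilde y$ solves a linearized equation with right side
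\[
\int_0^{\tilde y'}(S-\tilde S)\,d\zeta=O(\Delta^{k+1}).
\]
Lemma \ref{lem:lin}(i) gives $\|y'-\tilde y'\|\le K\Delta^{k+1}$, and \eqref{eq:close} follows.

Let $F_\theta$ be the law of $R^{\cb}_{T+s}$ for type $\theta$. Types with the same $\xi$ have the same law of $R_T$. By \eqref{eq:close} and either (F2) or Lemma \ref{lem:stat}, their laws $F_\theta$ differ by at most $K\Delta^k$ in total variation.

Now let $\Pi,\tilde\Pi$ be observationally equivalent, and define $F^*_\xi=E_\Pi[F_\theta\mid\xi]$. By Theorem \ref{thm:mix}, $\xi$ has the same law in both populations. Hence $F_\theta$ is within $K\Delta^k$ of $F^*_\xi$ almost surely under either of them. In each population,
\[
W_s(\cb)=E\int E[g^{\cb}(r)\mid\xi]\,F^*_\xi(dr)+O(\Delta^k).
\]
Because $\cb\ge c$, Theorem \ref{thm:mix} shows that the leading term is the same in both. The case $\Delta=0$ shows that $W_s(c)$ is identified. This proves (b).

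\emph{Part (a).} The limit exists by Proposition \ref{prop:formula}. Divide the bound in (b) by $\Delta$ and let $\Delta\downarrow0$, using $k\ge2$.

\emph{Part (c).} Again take two types with the same $\xi$. In case (B), both response functions are constant in $p$ under either restriction. Then $\mu^{\cb}=\mu^c=\tilde\mu^{\cb}$ for every $\cb$.

In case (A), we claim that $S=\tilde S$ everywhere. Under (An), this is the identity theorem for analytic functions. Under (Sep), we have $\gamma=\tilde\gamma$. If this function vanishes somewhere, then $\alpha$ and $\tilde\alpha$ are both constant and the claim is immediate. Otherwise both are invertible. The function $p^c-e$ is continuous and onto, since $p^c$ is bounded. Hence $\alpha$ and $\tilde\alpha$ both have range $\mu^c(\R)$. On this interval,
\[
(\alpha^{-1})'(\mu^c(r))=1/\gamma(r)=(\tilde\alpha^{-1})'(\mu^c(r)),
\]
so the inverses differ by a constant. Therefore $S(r,\zeta)=\alpha(\alpha^{-1}(\mu^c(r))+\zeta)=\tilde S(r,\zeta)$, as claimed.

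The two types now solve the same equation \eqref{eq:cf}, whose solution is unique by Lemma \ref{lem:lin}(i). Thus in both cases they share $\mu^{\cb}$ for all $\cb\in[c,\infty]$. They also share the stationary laws and, since the drifts are Lipschitz, the joint law of $(R^{\cb}_{T+s},R^\infty_{T+s})$ for finite $s$. The averaging argument in (b) now applies with no error to $W_s(\cb)$ and to the numerator and denominator of $ATT_s(\cb)$. \hfill$\square$

\subsubsection*{Proof of Theorem \ref{thm:sharp}}

Let $\theta_0$ have
\[
R_0=\lambda=0,\quad \sigma=\rho=1,\quad h=0,\quad A(r,p)=\tanh(p-r),\quad m^0=m^1=\tanh .
\]
By Lemma \ref{lem:lin}(i), the incentives $p^{\cb}$ are bounded in terms of $\|h\|$ and $\|A\|$ alone. So Assumption \ref{a:reg} holds for large $M$, and part (iii) survives bounded changes to $(h,A)$ on a compact set of levels. The function $p^c$ is smooth away from $c$. Also $\Gamma>0$, because $g^c$ is strictly increasing. Below, $\chi$ is a nonzero smooth function with values in $[0,1]$ and compact support on one side of $c$.

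\emph{Part (a).} The function $d=v^c-v^\infty$ solves a linearized equation with right side $\1\{r\ge c\}$, so $0<d<1$. Apply Lemma \ref{lem:lin}(ii) to $d$ below $c$ and to $1-d$ above $c$. This gives $p^c>p^\infty$ away from $c$. Choose $\varepsilon>0$ smaller than the minimum of $p^c-p^\infty$ on the support of $\chi$.

For any $\eta>0$ there is a smooth even function $\Psi$, supported in $[-1,1]$, with
\[
\Psi(0)=\Psi'(0)=0,\qquad \Psi''(0)=1,\qquad \Psi''\ge-\eta .
\]
To construct it, take for $\Psi''$ a narrow nonnegative bump of height one at zero. Then add small multiples of two fixed even bumps supported away from zero, so that $\int_0^1\Psi''(u)\,du=\int_0^1u\Psi''(u)\,du=0$. For $\beta\ge0$ set
\[
\tilde H(r,p)=H(r,p)+\beta\varepsilon^2\chi(r)\,\Psi\big((p-p^c(r))/\varepsilon\big).
\]
The perturbation is supported in a fixed compact set, on which $A_p$ is bounded away from zero. So $\tilde A=\tilde H_p$ is increasing in $p$ once $\eta$ is small relative to $1/\beta$.

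The functions $(\tilde H,\tilde A)$ agree with $(H,A)$ on the graphs of $p^c$ and $p^\infty$. Hence $v^c,v^\infty,\mu^c,\mu^\infty,G$ and $\Gamma$ are unchanged, while $\tilde\gamma=\gamma+\beta\chi$. By Proposition \ref{prop:formula}, $MPE_\infty$ changes by $-2\beta\int\chi G'\Gamma$. The integral is positive if $\chi$ is supported below $c$ and negative if it is supported above $c$. Varying $\beta$ and the side gives every real value.

\emph{Part (b).} Take $\chi$ supported above $c$. Now let $\Psi$ vanish on $(-\infty,0]$, with $\Psi'(u)=e^{-1/u}$ for $u>0$. Set
\[
\tilde H(r,p)=H(r,p)+\Delta^{k+1}\chi(r)\,\Psi\big((p-p^c(r))/\Delta\big).
\]
Then $\tilde A$ is increasing in $p$. The derivatives of $\tilde h$ and $\tilde A$ up to order $k$ are bounded uniformly in $\Delta\le1$, so one value of $M$ serves for all $\Delta$. We have $\tilde H=H$ for $p\le p^c(r)$, and $v_r\le p^c$ by Lemma \ref{lem:time}. The new type therefore has the same $v$ and $\mu$ as $\theta_0$, and the two are observationally equivalent.

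Let $\cb=c+\Delta$. As in the proof of \eqref{eq:close}, $\|\tilde y'-y'\|=O(\Delta^{k+1})$. Hence
\[
\tilde\mu^{\cb}-\mu^{\cb}=\Delta^k\chi\,\Psi'(y'/\Delta)+O(\Delta^{k+1}).
\]
By \eqref{eq:yprime}, $y'/\Delta\to-G'>0$ uniformly on the support of $\chi$. Apply Lemma \ref{lem:stat} at the drift $\mu^{\cb}$, whose stationary density tends to $f_\infty$ in $L^1$. The two long-run effects differ by
\[
2\Delta^k\int\chi\,\Psi'(-G')\,\Gamma\,dr+o(\Delta^k),
\]
and the integral is positive. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:est}}

By Lemma \ref{lem:compact}, the populations on $\Theta_0$ form a weakly compact set. We first show that the moments and the target are continuous on it. Suppose a sequence of types converges. The drifts converge locally uniformly and are uniformly Lipschitz in $r$. The observed and counterfactual paths, driven by a common Brownian motion, therefore converge almost surely. Their limits have no atoms at positive dates, and the stationary densities converge in $L^1$.

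It follows that $E[\varphi_j\mid\theta]$ and the type-level versions of $W_s(\cb)$ are continuous in $\theta$. So are the numerator and the positive denominator of $ATT_s(\cb)$. By Proposition \ref{prop:formula}, the type-level $MPE_s$ is a uniform limit of continuous difference quotients, so it too is continuous. Hence $E_\Pi\varphi_j$ and $\vartheta(\Pi)$ are bounded and continuous in $\Pi$.

Define
\[
d(\Pi,\tilde\Pi)=\sum_j2^{-j}|E_\Pi\varphi_j-E_{\tilde\Pi}\varphi_j| .
\]
If $d(\Pi,\tilde\Pi)=0$, uniqueness of Fourier transforms and continuity of paths imply observational equivalence. Theorem \ref{thm:main} then gives $\vartheta(\Pi)=\vartheta(\tilde\Pi)$. Therefore
\begin{equation}\label{eq:mod}
\sup\{|\vartheta(\Pi)-\vartheta(\tilde\Pi)|:d(\Pi,\tilde\Pi)\le\delta\}\to0\qquad\text{as }\delta\downarrow0.
\end{equation}
Otherwise, compactness would give a limiting pair with $d=0$ and different targets.

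Let $\varepsilon_n=\sum_{j\notin\mathcal J_n}2^{-j}$, which tends to zero. Two populations that cannot be distinguished on $\mathcal T_n$ have $d\le K\varepsilon_n$. So \eqref{eq:mod} proves (a). For (b), the definition of $\widehat\Pi$ and the triangle inequality give
\[
d(\widehat\Pi,\Pi)\le2\sum_{j\in\mathcal J_n}2^{-j}|\bar\varphi_j-E_\Pi\varphi_j|+\frac1n+K\varepsilon_n .
\]
The right side has expectation at most $K(n^{-1/2}+\varepsilon_n)$ for every $\Pi$. Markov's inequality, \eqref{eq:mod} and boundedness of $\vartheta$ prove (b). \hfill$\square$

\end{document}
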